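\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf On the Stability of Idealized FFT-based Extremum Seeking Control: A Short Proof using a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Krishnamoorthy's stability theorem for multivariable extremum seeking based on the fast Fourier transform (FFT). The cost is a separable static map whose partial derivatives lie in a sector $[\alpha_1,\alpha_2]$. As in the original proof, each gradient estimate is taken to equal the true gradient at some instant of the moving window of length $N$. A single inequality then gives exponential convergence for every integral gain $0<K_i<1/(\alpha_2N)$, a range that contains the original one. No estimation error lemma, Hessian bound or Razumikhin theorem is used. An example shows that some idealization of the estimator is necessary, since the exact transform with a finite dither can miss the optimum for every gain. As a supplement, convergence on the original gain range is also proved from the transform itself, leakage between channels included, when the detrended cost is taken to first order in the dither.
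\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) steers a plant towards the optimum of an unknown cost using cost measurements alone. In the classical scheme, the input carries a small sinusoid, the response is demodulated to estimate the gradient, and the estimate drives an integrator \cite{krstic}. Krishnamoorthy \cite{source} studied a multivariable scheme in which each input has its own dither frequency and all the gradients are read from one fast Fourier transform (FFT) of the last $N$ cost samples. The main result \cite[Theorem~2]{source} is that the inputs converge to the optimum for gains
\begin{equation}\label{Eq:OldRange}
0<K_i<\frac{\alpha_1}{\alpha_2N\bar{\mathbf H}_i\,d},\qquad d>1,
\end{equation}
where $\alpha_1,\alpha_2$ are sector bounds on the gradient and $\bar{\mathbf H}_i$ bounds the Hessian.

The proof in \cite{source} uses one property of the estimator: its output agrees with the true gradient at some instant of the window. This property is asserted, without derivation, in the proof of \cite[Lemma~1]{source}. The argument then has three stages. The estimation error is bounded through the Hessian, following Hunnekens et al.\ \cite{hunnekens}; the bound is inserted into the derivative of a quadratic Lyapunov function; and the Razumikhin theorem \cite{gu} is applied.

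The same property turns each channel into a scalar delay equation, for which two other routes are known. The first is the $3/2$ criterion of Myshkis and Yorke \cite{myshkis,yorke}; see \cite{liz,stavroulakis} for later treatments. It allows larger gains, but its proof treats oscillatory and nonoscillatory solutions separately and, for the former, compares successive excursions from zero. The second is the energy method for delayed gradient flow, as in Sun, Hannah and Yin \cite[Section~2.1]{sun}. It needs a Lipschitz bound on the estimation error, a functional containing a weighted integral of past velocities, and a final limiting argument.

The idea behind the present proof is as follows. Multiply the distance to the optimum by a slowly growing exponential. The product can increase only if the controller is barely pulling the input back, so at some instant of the window the input was close to the optimum or beyond it. The input cannot travel far within one window. Hence the product can increase only while it is well below its maximum, and it never reaches a new maximum. This is already exponential convergence, so there is no case distinction, no separate proof of boundedness and no limiting argument.

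Both ingredients are classical. Comparison with an exponential is the device behind Halanay's inequality \cite{halanay}, and looking back from a peak to a nearby zero is the starting point of \cite{myshkis,yorke}. The main contribution of this paper is to combine them into a one-step proof of the stability theorem, under the premise used in \cite{source} (Theorem~\ref{thm:main}). Two supplements, on which that proof does not depend, concern the premise. Appendix~\ref{app:example} shows that the theorem is false for the exact transform with a finite dither, so the premise cannot simply be deleted. Section~\ref{sec:leak} shows that it can be replaced by a first-order model of the detrended cost, with no loss in the range \eqref{Eq:OldRange}.

\section{The FFT-based extremum seeking scheme}

The plant has inputs $\mathbf u=[u_1,\dots,u_n]^{\mathsf T}$ and one measured cost $J$. The first two assumptions are taken from \cite{source}.

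\begin{assume}\label{asm:sep}
The cost is a static map of the form $J(\mathbf u)=\sum_{i=1}^n\xi_i(u_i)$.
\end{assume}

\begin{assume}\label{asm:sector}
Each $\xi_i$ is twice continuously differentiable, with minimizer $u_i^*$. There are constants $\alpha_2\ge\alpha_1>0$ such that, with $\tilde u_i:=u_i-u_i^*$,
\begin{equation}\label{Eq:Sector}
\alpha_1\tilde u_i^2\le \xi_i'(u_i)\,\tilde u_i\le\alpha_2\tilde u_i^2\qquad\forall u_i\in\mathbb R .
\end{equation}
\end{assume}

Write $g_i(t):=\xi_i'(u_i(t))$ for the true gradient at the nominal input, and $\bar{\mathbf H}_i:=\sup|\xi_i''|$. Time is measured in sampling periods. The plant receives $u_i(t)+a_i\sin\omega_it$ with $a_i>0$. From the detrended cost $J^0$ one forms
\begin{equation}\label{Eq:Est}
z_i(t):=\frac{2j}{a_iN}\sum_{k=0}^{N-1}J^0(t-k)\,e^{-j\omega_i(t-k)},\qquad
\hat g_i(t):=|z_i(t)|\,\sgn\Re z_i(t),
\end{equation}
where $j^2=-1$ and $\sgn0$ may be any value in $[-1,1]$. The estimate $\hat g_i$ drives the integral controller
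\begin{equation}\label{Eq:Law}
\dot u_i(t)=-K_i\,\hat g_i(t).
\end{equation}
A solution is continuous on $[-N,\infty)$, is locally absolutely continuous on $[0,\infty)$, and satisfies \eqref{Eq:Law} for almost every $t>0$. Its values on $[-N,0]$ are arbitrary.

\begin{remark}
Formula \eqref{Eq:Est} is the amplitude and phase rule \cite[Eq.~(5)]{source}, with two conventions made explicit. The transform is divided by $N$, so that the single-sided spectrum shows amplitudes. Phases are referred to $t=0$, so that each dither has phase $-\pi/2$ and the sign of the phase ratio is $\sgn\Re z_i$. Section~\ref{sec:stab} does not depend on these conventions.
\end{remark}

\section{Stability Analysis}\label{sec:stab}

We first record the premise on which the analysis in \cite{source} rests.

\begin{assume}[Idealized estimator]\label{asm:window}
For each $i$ and each $t>0$ there is an $s\in[t-N,t]$ such that $\hat g_i(t)=g_i(s)$.
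\end{assume}

No regularity of $s$ as a function of $t$ is required. The rules for the dither frequencies and the window length in \cite{source} enter its stability proof only through this premise.

\begin{theorem}[Stability]\label{thm:main}
Let Assumptions~\ref{asm:sep}--\ref{asm:window} hold, and let $0<K_i<1/(\alpha_2N)$. Choose $\lambda>0$ so small that
\begin{equation}\label{Eq:Theta}
\theta:=\frac{\lambda}{K_i\alpha_1}+K_i\alpha_2N\,e^{2\lambda N}<1 .
\end{equation}
Then every solution of \eqref{Eq:Law} satisfies
\begin{equation}\label{Eq:Decay}
|\tilde u_i(t)|\le e^{-\lambda(t-N)}\max_{[-N,N]}|\tilde u_i|\qquad\forall t\ge N .
\end{equation}
In particular, $\lim_{t\to\infty}u_i(t)=u_i^*$.
\end{theorem}

\begin{proof}
Drop the index $i$. Fix $T>N$, and put $y(t):=e^{\lambda t}\tilde u(t)$ and $M:=\max_{[-N,T]}|y|$. It suffices to show that this maximum is attained in $[-N,N]$, and we may suppose $M>0$.

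Consider a time $t\in(N,T)$ at which \eqref{Eq:Law} holds and $\dot y(t)\ge0$. Put $b:=Me^{-\lambda t}$ and take $s$ from Assumption~\ref{asm:window}. Then $Kg(s)=-\dot u(t)\le\lambda\tilde u(t)\le\lambda b$, so $\tilde u(s)\le\lambda b/(K\alpha_1)$ by \eqref{Eq:Sector}. Also $|\tilde u|\le be^{2\lambda N}$ on $[t-2N,t]$, so \eqref{Eq:Sector}, \eqref{Eq:Law} and Assumption~\ref{asm:window} give $|\dot u|\le K\alpha_2be^{2\lambda N}$ almost everywhere on $[t-N,t]$. Hence
\begin{equation}\label{Eq:Key}
\tilde u(t)=\tilde u(s)+\int_s^t\dot u(r)\,dr\le\frac{\lambda b}{K\alpha_1}+NK\alpha_2be^{2\lambda N}=\theta b,
\end{equation}
that is, $y(t)\le\theta M$. Therefore $y$ is strictly decreasing on every subinterval of $(N,T]$ on which it exceeds $\theta M$, and so it cannot reach $M$ in $(N,T]$. By symmetry, neither can $-y$.
\end{proof}

\begin{remark}[The original gain range]
Dividing \eqref{Eq:Sector} by $\tilde u_i^2$ and letting $\tilde u_i\to0$ gives $\alpha_1\le\xi_i''(u_i^*)\le\bar{\mathbf H}_i$. Thus
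\[
\frac{\alpha_1}{\alpha_2N\bar{\mathbf H}_i\,d}<\frac1{\alpha_2N}\qquad\forall d>1 .
\]
So Theorem~\ref{thm:main} gives the conclusion of \cite[Theorem~2]{source} for every $d>1$, every gain in \eqref{Eq:OldRange} and every initial history. The wider range is not itself new: the $3/2$ criterion reaches $K_i\alpha_2N<3/2$, by a longer argument \cite[Section~2]{stavroulakis}.
\end{remark}

\begin{remark}[Dependence on the initial history]
Let $q:=K_i\alpha_2N$ and $m:=\max_{[-N,N]}|\tilde u_i|$. Integrating \eqref{Eq:Law} from $0$ gives $m\le\max_{[-N,0]}|\tilde u_i|+qm$. The maximum in \eqref{Eq:Decay} is therefore at most $(1-q)^{-1}\max_{[-N,0]}|\tilde u_i|$, and under the hypotheses of Theorem~\ref{thm:main} the optimum is globally exponentially stable.
\end{remark}

In summary, \eqref{Eq:Key} replaces all three stages of the original argument. The saving comes from applying the sector condition at the past instant $s$. The estimate is never compared with the present gradient, so there is no error term to bound.

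\section{Stability Analysis with spectral leakage}\label{sec:leak}

In this section Assumption~\ref{asm:window} is dropped and the estimator \eqref{Eq:Est} is analyzed directly. The idealization is moved to the measured signal.

\begin{assume}[First-order response]\label{asm:linear}
The frequencies are $\omega_i=2\pi l_i/N$ with distinct integers $0<l_i<N/2$, and the detrended cost is
\begin{equation}\label{Eq:Linear}
J^0(t)=\sum_{i=1}^na_i\,g_i(t)\sin\omega_it .
\end{equation}
\end{assume}

The first part places each dither on its own frequency bin, which is the purpose of the window rule in \cite[Theorem~1]{source}. The second part removes the trend $J(\mathbf u(t))$ exactly and neglects terms of higher order in the $a_i$. The gradients in \eqref{Eq:Linear} still vary within the window. A moving input thus leaks into the bins of the other inputs, the channels are coupled, and Assumption~\ref{asm:window} need not hold.

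We use the energy method, in the spirit of \cite{sun}, and control the leakage by Bessel's inequality. For $v\in\mathbb C^n$, write $\|v\|^2:=\sum_ia_i^2|v_i|^2$.

\begin{lemma}[Mean-square estimation error]\label{thm:err}
Under Assumptions~\ref{asm:sep}, \ref{asm:sector} and \ref{asm:linear}, every solution of \eqref{Eq:Est}--\eqref{Eq:Law} satisfies
\[
\int_N^T\|\hat g-g\|^2\,dt\le N^2\int_0^T\|\dot g\|^2\,dt\qquad\forall T>N .
\]
\end{lemma}

\begin{proof}
If $g_i\Re z_i>0$, then $|\hat g_i-g_i|=\big||z_i|-|g_i|\big|\le|z_i-g_i|$. Otherwise $|\hat g_i-g_i|^2\le2(|z_i|^2+g_i^2)\le2|z_i-g_i|^2$. Hence $\|\hat g-g\|^2\le2\|z-g\|^2$.

For $v\in\mathbb R^n$ let $S(v,r):=\sum_ia_iv_i\sin\omega_ir$, and for $t\ge N$ and $0\le k<N$ put
\[
f_k(t):=J^0(t-k)-S(g(t),t-k)=-\int_{t-k}^tS(\dot g(p),t-k)\,dp .
\]
The $2n$ vectors $(e^{\pm j\omega_i(t-k)})_{k=0}^{N-1}$ are orthogonal. It follows that
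\[
\frac1N\sum_{k=0}^{N-1}f_k(t)\,e^{-j\omega_i(t-k)}=\frac{a_i}{2j}\big(z_i(t)-g_i(t)\big),
\]
and the coefficient at $-\omega_i$ is the complex conjugate. Bessel's inequality gives $\|z-g\|^2\le\frac2N\sum_kf_k^2$.

Next apply the Cauchy--Schwarz inequality to $f_k$, substitute $r=t-k$, and exchange the integrals:
\[
\int_N^Tf_k(t)^2\,dt\le k\int_0^T\!\!\int_{p-N}^pS(\dot g(p),r)^2\,dr\,dp=\frac{kN}2\int_0^T\|\dot g(p)\|^2\,dp .
\]
The equality is the orthogonality of the sinusoids on an interval of length $N$. The three bounds combine to give the constant $2\cdot\frac2N\cdot\frac N2\sum_{k=0}^{N-1}k=N(N-1)\le N^2$.
\end{proof}

\begin{theorem}[Convergence with leakage]\label{thm:leak}
Let Assumptions~\ref{asm:sep}, \ref{asm:sector} and \ref{asm:linear} hold, and let $0<K_i<1/(N\bar{\mathbf H}_i)$ for all $i$, as is the case under \eqref{Eq:OldRange}. Then every solution of \eqref{Eq:Est}--\eqref{Eq:Law} satisfies $\lim_{t\to\infty}\mathbf u(t)=\mathbf u^*$.
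\end{theorem}

\begin{proof}
Put $\rho:=N\max_iK_i\bar{\mathbf H}_i<1$. Since $\dot g_i=-K_i\xi_i''(u_i)\hat g_i$, we have $N\|\dot g\|\le\rho\|\hat g\|$. The function $V:=\sum_i2a_i^2\big(\xi_i(u_i)-\xi_i(u_i^*)\big)/K_i$ is nonnegative, and
\[
\dot V=-2\sum_ia_i^2g_i\hat g_i=\|\hat g-g\|^2-\|g\|^2-\|\hat g\|^2 .
\]
Integrating over $[N,T]$ and using Lemma~\ref{thm:err},
\[
\int_N^T\Big(\|g\|^2+(1-\rho^2)\|\hat g\|^2\Big)\,dt\le V|_{t=N}+\rho^2\int_0^N\|\hat g\|^2\,dt .
\]
The right-hand side is independent of $T$, and it is finite because $z$ is continuous. So $g$ and $\dot g$ are square integrable. Then $\|g\|^2$ and its derivative are both integrable, which forces $g(t)\to0$. Finally, $\alpha_1|\tilde u_i|\le|g_i|$ by \eqref{Eq:Sector}.
\end{proof}

\section{Conclusion}

Under the idealized estimator used in its original proof, the stability theorem for FFT-based extremum seeking follows from the single inequality \eqref{Eq:Key}. Theorem~\ref{thm:main} covers the whole original gain range and gives an exponential rate. Theorem~\ref{thm:leak} gives convergence on that range for the transform itself when the detrended cost is taken to first order in the dither. Neither theorem asserts exact convergence without an idealization, and the example in the appendix shows that such an assertion would be false.

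\appendix
\section{Illustrative Example}\label{app:example}

Sinusoidal extremum seeking is known to have a bias of order $a^2$ caused by the third derivative of the map \cite{krstic}. This example shows that the FFT-based scheme shares it.

Take $n=1$, $\omega=\pi/4$, $N=8$ and $0<a\le1/4$, in agreement with the window rule of \cite{source}. Let $\chi$ be a smooth function with $|\chi|\le3/4$ and $\chi(u)=u$ for $|u|\le1/2$. Define $J$ by $J''=1+\chi$ and $J(0)=J'(0)=0$. Assumptions~\ref{asm:sep} and \ref{asm:sector} hold with $u^*=0$, $\alpha_1=1/4$ and $\alpha_2=7/4$. The Hessian is bounded, and $J(u)=u^2/2+u^3/6$ for $|u|\le1/2$.

Apply \eqref{Eq:Est} to the exact measurement $J(u(t)+a\sin\omega t)$, detrended by subtracting either its mean over the window or $J(u(t))$. For a constant input with $|u|\le1/4$, the measurement equals
\[
a\Big(u+\frac{u^2}2+\frac{a^2}8\Big)\sin\omega t
\]
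plus terms of frequency $0$, $2\omega$ and $3\omega$. Those terms do not contribute to the bin at $\omega$, so $z(t)=u+u^2/2+a^2/8$ for all $t$. This vanishes at $u^\circ=-1+\sqrt{1-a^2/4}\in(-1/4,0)$. Hence $u\equiv u^\circ\ne u^*$ is a solution for every gain, whatever convention is used for the sign or the normalization.

Moreover, no solution of \eqref{Eq:Est}--\eqref{Eq:Law} with $K>0$ converges to $u^*$. If $u(t)\to0$, then $z(t)\to a^2/8$ by continuity, so $\dot u(t)\to-Ka^2/8$, which contradicts the convergence of $u$.

\end{document}
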